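\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\one}{\mathbf{1}}

\title{How Much Data It Takes to Fix DPO's Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a policy class cannot express the reward behind a preference dataset, Direct Preference Optimization (DPO) can miss the best KL-regularized policy in the class. AuxDPO recovers that policy approximately, given unlimited data and a large KL coefficient $\beta$. We give an algorithm that recovers it for every $\beta>0$ and every policy class, with a finite-sample bound that assumes only that the reward is bounded. We also determine the minimax number of comparisons, up to constant factors and a constant in an exponent. With $m$ prompt--response pairs and a class of complexity $d$, accuracy $\epsilon$ takes $m(d/m)^{\Theta(1/\log(1/\epsilon))}$ comparisons while $\log(1/\epsilon)\lesssim\sqrt{\log(m/d)}$, and order $d/\epsilon^2+(m/\epsilon)e^{-\Theta(\sqrt{\log(m/d)})}$ afterwards. For fixed $d$ and $\epsilon$, this is polynomially fewer than the number of unknown rewards. The main tool is a low-degree polynomial that converts win rates into Bradley--Terry--Luce rewards, with error independent of the number of responses.
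\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) looks for a policy with high latent reward and small KL divergence from a base policy. The reward is observed only through pairwise comparisons. DPO \citep{rafailov} solves this problem with one supervised loss, by treating the policy's log-likelihood ratio as a reward model.

\citet{gopalan} showed that, for a parametric policy class, this reward model is generally misspecified. DPO may then reverse preferences and lower the expected reward. Their remedy, AuxDPO, adds enough auxiliary variables to represent all $m$ unknown rewards, one for each prompt--response pair. Their main guarantee is that, for every $\epsilon$, the \emph{population} AuxDPO loss is minimized within $O(\epsilon)$ of the RLHF solution $\theta^*$ once $\beta$ is \emph{sufficiently large}.

Two questions remain. Can the RLHF solution be recovered when $\beta$ is small, so that the policy moves appreciably? And how many comparisons does this take? Fitting $m$ free rewards takes at least order $m$ comparisons, which suggests that so does removing the misspecification. We show that fewer suffice. Our contributions are as follows.

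\begin{enumerate}
\item We show that neither restriction can be dropped for AuxDPO itself. Its population minimizer can miss $\theta^*$ at every finite $\beta$, and its per-example implementation can fail at every sample size (Proposition~\ref{prop:fail}).

\item We give an algorithm, PolyAux, that converges to the best policy in an arbitrary class for every $\beta>0$. We bound its error at each sample size $n$, both in value and, under quadratic growth, in parameters (Theorem~\ref{thm:main}). The bound tends to zero at rate $\sqrt{d/n}$, and it can already be small when $n\ll m$.

\item We show that the minimax sample complexity of the problem has order
\[
\frac{d}{\epsilon^2}+\frac m\epsilon\,\max_{1\le L\le\log(1/\epsilon)}Le^{-L}\Big(\frac dm\Big)^{\Theta(1/L)},
\]
and that PolyAux attains it (Theorem~\ref{thm:minimax}).
\end{enumerate}

{\bf Related work.} The closest work is \citet{gopalan}, whose model and target we adopt. \citet{shi} also separate DPO from RLHF under policy misspecification. There, two-stage RLHF attains the best policy in the class given a realizable reward model and unlimited data. \citet{xu} obtain a single-stage method equivalent to RLHF by optimizing over all $Q$-functions that obey a Bellman constraint. Their equivalence theorem does not address restricted policy classes or sample size.

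Finite-sample analyses based on reward estimation \citep{shah,zhu} need a sample size at least proportional to the reward dimension, which here is of order $m$. First-order debiasing has been used to evaluate models from preferences \citep{frauen}. Our correction has growing order and needs no preliminary reward estimate. IPO \citep{azar} avoids reward estimation by optimizing win rates, but average win rates can order alternatives differently from average rewards \citep{sith}. Proposition~\ref{prop:fail}(ii) is an instance of that effect. We know of no earlier guarantee for the best-in-class RLHF policy with an unstructured reward and $o(m)$ comparisons.

Our method belongs to a tradition in functional estimation: approximate the target by a polynomial, estimate the polynomial without bias, and prove a lower bound by matching moments \citep{lepski,cai,jiao,wu}. \citet{kong} obtained sublinear sample sizes with a similar exponent for estimating explained variance in regression. Higher-order corrections are also used for fixed-effects models \citep{bonhomme}. Sup-norm inversion of score equations appears in \citet{simons} and \citet{chatterjee}. We continue a Taylor series along a segment by the device used in \citet{barvinok}. The new difficulty is that each reward depends on the win rates of arbitrarily many other responses. We control the degree, the variance and the error over a whole policy class without paying for their number.

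\section{Preliminaries}

The prompt set $\cS$ and response set $\cA$ are finite, and $m=|\cS||\cA|$. The prompt distribution $\rho$ and base policy $\pi_0$ have full support. For $x=(s,a)$, put $q(x)=\rho(s)\pi_0(a|s)$, and write $\langle f,g\rangle=\E_q[fg]$. The latent reward $r^*$ is arbitrary, except that its \emph{range} $\max_{a,a'}|r^*(s,a)-r^*(s,a')|$ is at most $R>0$ at each prompt. The letters $c,C$ denote positive constants that depend only on $R$ and may change between occurrences.

The data are $n$ independent examples $(s_i,a_i,a_i',y_i)$. The triple $(s_i,a_i,a_i')$ has law $\mu$, and $y_i\in\{\pm1\}$ equals $1$ when $a_i$ is preferred. The Bradley--Terry--Luce (BTL) model says that
\[
\E[y\mid s,a,a']=\tau\big(r^*(s,a)-r^*(s,a')\big),\qquad \tau(z):=\tanh(z/2).
\]
The law $\mu$ plays the role of the pair counts of \citet{gopalan}, and it may be unbalanced. Let $\kappa\ge1$ satisfy $q(s,a)\pi_0(a'|s)\le\kappa\,\mu(s,a,a')$ for all $s$ and $a\ne a'$. Under \emph{base-policy sampling}, where $s\sim\rho$ and $a,a'$ are independent draws from $\pi_0(\cdot|s)$, we have $\kappa=1$. The learner knows $\rho,\pi_0,\mu$ and $R$.

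For a policy $\pi$ let $g_\pi=\pi/\pi_0$. The RLHF objective and the suboptimality within a class $\Pi$ are
\[
J(\pi;r)=\langle g_\pi,r\rangle-\beta\,\E_\rho\KL\big(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s)\big),\qquad
\Gap(\pi)=\max_{\pi'\in\Pi}J(\pi';r^*)-J(\pi;r^*).
\]
We assume that maxima are attained, which is automatic if $\Pi$ is closed. Adding a function of $s$ to $r^*$ changes neither the data nor the gap.

A set of functions has \emph{size} $(B,d)$, with $d\ge1$, if its members are bounded by $B$ in absolute value and, for each integer $i\ge1$, it can be covered by at most $2^{id}$ sup-norm balls of radius $B2^{-i}$. The size of $\Pi$ is that of $\{g_\pi:\pi\in\Pi\}$. A finite class has $d\le\max\{1,\log_2|\Pi|\}$. For a Lipschitz parametrization on a bounded set, $d$ can be taken to be the number of parameters times a logarithmic factor. Every class has size $(1/\min\pi_0,\,m)$.

For a smooth class with $\pi_{\theta_0}=\pi_0$, let $\theta^*$ maximize $J(\pi_\theta;r^*)$, and let $r^\beta_\theta=\beta\log(\pi_\theta/\pi_0)$ be the implicit reward. Let $A_{\rho,\theta}$ be the matrix with columns $\rho(s)\nabla\pi_\theta(a|s)$. Since $\sum_a\nabla\pi_\theta(a|s)=0$,
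\begin{equation}\label{eq:grad}
\nabla_\theta J(\pi_\theta;r)=A_{\rho,\theta}\,(r-r^\beta_\theta).
\end{equation}

\section{Residual Misspecification in AuxDPO}

Population AuxDPO minimizes the expected BTL log-loss of $r^\beta_\theta+\delta$ over $\theta$ and over $\delta$ in the nullspace $\mathcal N(A_{\rho,\theta_0})$. The implementation in \citet[Appendix B.2]{gopalan} gives each example its own two offsets and imposes an empirical version of the constraint.

\begin{proposition}[Examples where AuxDPO misses the RLHF solution]\label{prop:fail}
Fix any $\beta>0$. There are problems with base-policy sampling and a one-parameter softmax class in which, respectively:

(i) the population AuxDPO solution is not a stationary point of $J$;

(ii) for every $n$, on one of two rewards, per-example AuxDPO returns $\hat\theta$ with $\hat\theta\theta^*\le0$ with probability at least $1/2$, although $|\theta^*|=\log(9/7)/(3\beta)$.
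\end{proposition}

\begin{proof}
(i) Take the three-response example of \citet{gopalan}: $\pi_\theta\propto e^{\theta\phi}$, $\phi=(1,-1,0)$, $\theta_0=0$ and $r^*=(1,2,0)$. The nullspace is $\{\delta_1=\delta_2\}$, which contains the constants. The loss is minimal exactly when $r^*-\beta\theta\phi$ lies in it, that is, at $\theta=-1/(2\beta)$. There $r^*-\beta\theta\phi=\frac32\phi^2$. By \eqref{eq:grad}, the derivative of $J$ is
\[
\tfrac32\,\mathrm{Cov}_{\pi_\theta}(\phi,\phi^2)=\tfrac32\,\E_{\pi_\theta}[\phi]\,\big(1-\E_{\pi_\theta}[\phi^2]\big)<0 .
\]

(ii) Take three equally likely prompts, $\cA=\{\pm1\}$, $\pi_\theta(a|s)\propto e^{a\theta}$ and $\theta_0=0$. Under $r^*$, let $+1$ beat $-1$ with probabilities $0.9,0.3,0.3$ at the three prompts. The mean reward difference is $\frac13\log(81/49)$, so $\theta^*=\log(9/7)/(3\beta)$. Under $-r^*$, the optimum has the opposite sign. The policy ignores $s$, so the per-example loss and constraint depend only on $(a_i,a_i',y_i)_{i\le n}$. These have the same law under both rewards, because the mean winning probability is $1/2$ in both cases. Hence so does $\hat\theta$.
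\end{proof}

The examples point to two separate issues.
\begin{enumerate}
\item By \eqref{eq:grad}, the residual $r^*-r^\beta_{\theta^*}$ lies in the nullspace at $\theta^*$. Using the nullspace at $\theta_0$ is accurate only when the policy barely moves.
\item Rewards are nonlinear functions of winning probabilities, so comparisons that share a prompt must be combined. Tying the offsets across examples does this. With $n\ll m$, however, most pairs can be unobserved, and most observed pairs occur only once. The few repetitions must then receive large, carefully chosen weights.
\end{enumerate}

\section{Towards Recovering the RLHF Solution at Every $\beta$}

We first express rewards, approximately, as polynomials in win rates. We then estimate those polynomials without bias and use the result in a single policy loss. Proofs are in Appendix~\ref{app}.

\subsection{Global Geometry of BTL Rewards}

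Fix a prompt and a probability vector $\nu$ on $\cA$, with zero entries allowed. Call $r\in\Real^\cA$ \emph{balanced} if $\sum_b\nu_b\tau(r_b)=0$. Every reward has a unique balanced shift. If its range is at most $R$, that shift lies in $K:=[-R,R]^\cA$. Define
\[
T(z)_a=\sum_b\nu_b\big[\tau(z_a-z_b)+\tau(z_b)\big].
\]
For balanced $r$, the vector $v=T(r)$ lists the signed win rates against an opponent drawn from $\nu$. Each $v_a$ has a simple unbiased estimate, so we want to invert $T$. The first lemma gives a segment from $0$ to $v$ along which the preimage stays bounded.

\begin{lemma}[Shrinking win rates does not widen the range]\label{lem:star}
Let $r$ be balanced with range at most $R$. For each $t\in[0,1]$ there is a balanced $r_t$ with range at most $R$ and $T(r_t)=t\,T(r)$.
\end{lemma}

The second gives a complex neighborhood of that segment, of width independent of $\cA$ and $\nu$.

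\begin{lemma}[Dimension-free analytic inverse]\label{lem:inv}
Let $\gamma=\tau'(2R)$, $\omega=\gamma^2/180$ and $\Omega=\{w\in\Comp^\cA:\mathrm{dist}_\infty(w,T(K))<\omega\}$. There is a holomorphic $\Phi:\Omega\to\Comp^\cA$ with $T\circ\Phi=\mathrm{id}$ on $\Omega$, $\Phi\circ T=\mathrm{id}$ on $K$, and
\[
\|\Phi(w)\|_\infty\le R+1,\qquad |\partial_b\Phi_a(w)|\le24\gamma^{-2}(\one_{a=b}+\nu_b).
\]
\end{lemma}

Let $\Phi^{[i]}$ be the degree-$i$ part of the Taylor series of $\Phi$ at $0$. We do not know that this series converges at $v$, so we reweight it. With $[\zeta^j]$ denoting a Taylor coefficient, set
\begin{equation}\label{eq:P}
\psi(\zeta)=-\frac\omega8\log\big(1-(1-e^{-8/\omega})\zeta\big),\qquad
P^{(k)}(w)=\sum_{i=1}^k\Big(\sum_{j=i}^k[\zeta^j]\psi(\zeta)^i\Big)\Phi^{[i]}(w).
\end{equation}
Thus $P^{(0)}=0$, and $P^{(1)}(v)$ is a multiple of the win rate. Write $M_l(w)=\sum_b\nu_bw_b^l$.

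\begin{proposition}[Rewards are nearly polynomial in win rates]\label{prop:poly}
There is $c_1>0$, depending only on $R$, such that the following hold for all $\cA$, $\nu$ and $k\ge0$. Here $r$ is balanced with range at most $R$, and $v=T(r)$.

(i) $P^{(k)}_a(w)$ is a real linear combination of terms $w_a^j\prod_lM_l(w)^{j_l}$ with $j\ge1$ and $j+\sum_llj_l\le k$. Its coefficients depend only on $k$ and $R$.

(ii) $\|P^{(k)}(v)-r\|_\infty\le Ce^{-c_1k}$.

(iii) $|\partial_bP^{(k)}_a(w)|\le C(\one_{a=b}+\nu_b)$ for all complex $w$ with $\|w-v\|_\infty\le\omega/4$.
\end{proposition}

Part (iii) says that each response influences the other rewards only in proportion to its probability. This keeps the variance from growing with $|\cA|$.

\subsection{The PolyAux Algorithm}

The algorithm takes a degree $k(x)\in\{0,1,2,\dots\}$ for each pair $x$ and has three steps.

\emph{Opponents.} At prompt $s$, sort the responses by decreasing $\pi_0(\cdot|s)$. Let $H_s$ be the shortest initial segment of mass at least $1/2$, and let $\nu_s$ be $\pi_0(\cdot|s)$ conditioned on $H_s$. Then $\nu_s\le2\pi_0(\cdot|s)$. In the analysis we shift $r^*(s,\cdot)$ to be balanced for $\nu_s$.

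\emph{Weights.} Draw $N\sim\mathrm{Poisson}(n/2)$. If $N>n$, set $\hat r=0$. Otherwise let $I_x=\{i\le N:(s_i,a_i)=x,\ a_i'\ne a_i\}$ and define
\[
Z_i=\frac{2y_i\,\nu_{s_i}(a_i')}{n\,\mu(s_i,a_i,a_i')},\qquad
U_{x,j}=\sum_{\substack{i_1,\dots,i_j\in I_x\\ \text{distinct, ordered}}}Z_{i_1}\cdots Z_{i_j},\qquad U_{x,0}=1 .
\]
Let $\cU_s$ be the linear map sending each monomial $\prod_bw_b^{\alpha_b}$ to $\prod_bU_{(s,b),\alpha_b}$. Using \eqref{eq:P} with $\nu=\nu_s$, put
\[
\hat r(s,a)=\cU_s\big[P_a^{(k(s,a))}\big].
\]
By Proposition~\ref{prop:poly}(i), $\hat r(x)=0$ whenever $I_x$ is empty.

\emph{Loss.} Return a minimizer $\hat\pi\in\Pi$ of
\[
\mathcal L(\pi)=\beta\,\E_\rho\KL\big(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s)\big)-\sum_{(s,a):\,I_{(s,a)}\ne\emptyset}\rho(s)\,\hat r(s,a)\,\pi(a|s)\;=\;-J(\pi;\hat r).
\]
At an interior minimizer in a smooth class, \eqref{eq:grad} gives $\hat r=r^\beta_{\hat\theta}+\hat\delta$ with $\hat\delta\in\mathcal N(A_{\rho,\hat\theta})$. This is the AuxDPO decomposition with two changes. The nullspace is taken at the output, and an explicit polynomial estimate replaces the likelihood fit.

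Individual weights $\hat r(x)$ may be far from $r^*(x)$, but their averages are accurate. To quantify this, let $C_1=64/\omega^2$ and
\begin{gather*}
\bar q(s,a)=\min\Big\{q(s,a),\min_{b\in H_s}q(s,b)\Big\},\qquad
V(x)=\max\Big\{1,\frac{C_1\kappa k(x)}{n\bar q(x)}\Big\}^{k(x)-1},\\
\cE(d)=\E_q\big[e^{-c_1k(x)}\big]+\sqrt{\frac{\kappa d\,\E_q[V]}{n}} .
\end{gather*}

\begin{proposition}[Accuracy and cost of the weights]\label{prop:unif}
For every function class $\cG$ of size $(B,d)$,
\[
\Big(\E\sup_{g\in\cG}\langle g,\hat r-r^*\rangle^2\Big)^{1/2}\le CB\,\cE(d).
\]
Given the values of $\mu,\nu,k$ on the data, all nonzero weights can be computed in $n\,e^{O(\sqrt{1+\max k})}$ arithmetic operations.
\end{proposition}

\begin{theorem}[PolyAux recovers the RLHF solution]\label{thm:main}
Let $\beta>0$ and $n\ge1$, let the degrees be arbitrary, and let $r^*$ be any reward of range at most $R$.

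(i) For every policy class of size $(B,d)$, $\;\E\,\Gap(\hat\pi)\le CB\,\cE(d)$.

(ii) Let $\Pi=\{\pi_\theta:\theta\in\Theta\}$ with $\Theta\subset\Real^d$. Suppose that, on $\Theta$,
\[
\|g_{\pi_\theta}-g_{\pi_{\theta'}}\|_\infty\le G\|\theta-\theta'\|_2\quad\text{and}\quad\Gap(\pi_\theta)\ge\lambda\|\theta-\theta^*\|_2^2
\]
for some $G,\lambda>0$. Then $\E\|\hat\theta-\theta^*\|_2\le C(G/\lambda)\,\cE(d)$.
\end{theorem}

\begin{remark}[Comparison with AuxDPO]
Take $k\equiv\lceil\log n/(2c_1)\rceil$. Once $n\ge2$ and $n/\log n\ge C\kappa/\min q$, we have $V\equiv1$ and $\cE(d)\le2\sqrt{\kappa d/n}$. So the gap tends to zero for every class, every $\beta$ and every positive set of pair frequencies. No linearization error remains. If $\lambda$ is of order $\beta$, as in the local quadratic model of \citet{gopalan}, part (ii) gives error of order $\cE(d)/\beta$. This is small even on the scale $1/\beta$ at which the policy moves.
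\end{remark}

\subsection{Optimal Sample Complexity}

Consider all problems with at most $m$ prompt--response pairs, base-policy sampling, any $\beta>0$, and a class $\Pi$ of size $(2,d)$. Let $n^*$ be the least $n$ such that each of these problems admits an algorithm with output in $\Pi$ and $\E\,\Gap\le\epsilon$ for all $r^*$ of range at most $R$. Define
\[
\Gamma_t(\epsilon)=\frac d{\epsilon^2}+\frac m\epsilon\max_{1\le L\le\log(1/\epsilon)}Le^{-L}\Big(\frac dm\Big)^{t/L}.
\]

\begin{theorem}[Minimax cost of misspecification]\label{thm:minimax}
There is $\epsilon_0>0$, depending only on $R$, such that the following hold for $\epsilon\le\epsilon_0$.

(i) For all integers $d\ge1$ and $m\ge4d$,
\[
c\,\Gamma_C(\epsilon)\le n^*\le C\,\Gamma_c(\epsilon).
\]
PolyAux attains the upper bound with degrees at most $C\log(1/\epsilon)$. The lower bound holds for each fixed $\beta$.

(ii) Take $M\ge C/\epsilon$ equally likely prompts, $\cA=\{\pm1\}$, the class $\pi_\theta(a|s)\propto e^{a\theta}$ with $\theta_0=0$, and base-policy sampling. For every $\beta>0$, an estimator with $\E|\hat\theta-\theta^*|\le\epsilon/\beta$ for all $r^*$ of range at most $R$ needs $n\ge cM^{1-C/\log(1/\epsilon)}$.
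\end{theorem}

Let $\ell=\log(m/d)$. The maximum in $\Gamma_t$ balances $L$ against $t\ell/L$. For a small enough constant $c$, this gives
\[
n^*\asymp\begin{cases}
m\,(d/m)^{\Theta(1/\log(1/\epsilon))}, & \log(1/\epsilon)\le c\sqrt\ell,\\[2pt]
d/\epsilon^2+(m/\epsilon)\,e^{-\Theta(\sqrt\ell)}, & \log(1/\epsilon)>c\sqrt\ell .
\end{cases}
\]
For fixed $d$ and $\epsilon$, the RLHF solution can therefore be learned after observing a polynomially small fraction of the pairs. Some power of $m$ is nevertheless unavoidable. By part (ii), this remains true for a single softmax parameter and arbitrarily large $\beta$.

\begin{remark}[Scope]
The constants in the upper and lower exponents differ, and our $1/c_1$ is doubly exponential in $R$. The lower bounds use many prompts with two responses each. We do not determine the optimal rate for a single prompt, although the upper bound covers that case. The guarantees use knowledge of $\rho,\pi_0,\mu$ and exact minimization of the loss. The results are theoretical, and we report no experiments.
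\end{remark}

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:star}}

Let $F(z)_a=\sum_b\nu_b\tau(z_a-z_b)$. This map is invariant under constant shifts, agrees with $T$ on balanced vectors, and has $\sum_a\nu_aF(z)_a=0$ because $\tau$ is odd.

Number the responses so that $r$ is nondecreasing, and put $h_j^*=r_{j+1}-r_j$. For a nondecreasing $z$ with consecutive gaps $h$,
\[
f_j(h):=F(z)_{j+1}-F(z)_j=\sum_b\nu_b\big[\tau(D_{jb}+h_j)-\tau(D_{jb})\big].
\]
Here $D_{jb}=z_j-z_b$ for $b\le j$, and $D_{jb}=z_b-z_{j+1}$ for $b>j$. Each $D_{jb}$ is a sum of gaps other than $h_j$. Since $\tau$ is concave on $[0,\infty)$, $f_j$ is nonincreasing in those gaps.

Consider the box $\prod_j[0,h_j^*]$. On the face $h_j=0$ we have $f_j(h)=0\le tf_j(h^*)$. On the face $h_j=h_j^*$ we have $f_j(h)\ge f_j(h^*)\ge tf_j(h^*)$. Coordinates with $h_j^*=0$ satisfy $f_j(h)=tf_j(h^*)$ identically and can be dropped. The Poincar\'e--Miranda theorem says that a continuous map on a box has a zero if each component has opposite weak signs on the corresponding two faces. It gives $h$ in the box with $f_j(h)=tf_j(h^*)$ for all $j$.

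Let $r_t$ be the balanced vector with gaps $h$. Its range is at most that of $r$. The vectors $F(r_t)$ and $tF(r)$ have equal consecutive differences and $\nu$-mean zero, so they are equal. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}

All norms here are sup norms or the induced maximum row sums. On the strip $|\mathrm{Im}\,z|\le1$ we have $|\tau|\le1$ and $|\tau'|\le1$, and hence $|\tau''|=|\tau\tau'|\le1$. The Jacobian of $T$ is
\begin{equation}\label{eq:jac}
(T'(z)h)_a=\sum_b\nu_b\,\tau'(z_a-z_b)(h_a-h_b)+\sum_b\nu_b\,\tau'(z_b)h_b .
\end{equation}

\emph{Real Jacobians.} Let $Q$ be any average of matrices $T'(u)$ with $u\in K$. It has the form \eqref{eq:jac}, with $\tau'(z_a-z_b)$ replaced by symmetric coefficients that are at least $\gamma$, and $\tau'(z_b)$ replaced by coefficients $l_b\ge\gamma$. Let $Qh=y$ with $h$ real. Averaging over $a\sim\nu$ cancels the first sum and gives $|\sum_b\nu_bl_bh_b|\le\|y\|$. So some convex combination of the entries of $h$ has modulus at most $\|y\|/\gamma$. Subtracting the equation at a minimum of $h$ from the one at a maximum gives $\gamma(\max h-\min h)\le2\|y\|$. Thus $\|Q^{-1}\|\le3/\gamma$. The row-sum norm is the same over $\Comp$.

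\emph{Injectivity.} Put $\eta=\gamma/30$, and let $K_\eta$ be the open complex $\eta$-neighborhood of $K$, which is convex. If $u\in K$ and $\|z-u\|<\eta$, then \eqref{eq:jac} gives $\|T'(z)-T'(u)\|\le5\eta=\gamma/6$. The average of $T'$ along any segment in $K_\eta$ is therefore within $\gamma/6$ of some $Q$ as above, and its inverse has norm at most $6/\gamma$. Hence $T$ is injective on $K_\eta$ and $\|T'(z)^{-1}\|\le6/\gamma$. It has a holomorphic inverse $\Phi$ on $T(K_\eta)$, bounded by $R+1$.

\emph{The image contains $\Omega$.} Suppose $u\in K$ and $\|w-T(u)\|<\omega=\gamma\eta/6$. Consider the closed ball about $u$ of radius $6\|w-T(u)\|/\gamma<\eta$. On it, $z\mapsto z-T'(u)^{-1}(T(z)-w)$ is a $\frac12$-contraction that moves $u$ by at most half the radius. It has a fixed point, which solves $T(z)=w$.

\emph{Entries.} For $z\in K_\eta$ write $T'(z)=D-E$, where $D$ is diagonal and
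\[
D_{aa}=\sum_b\nu_b\tau'(z_a-z_b),\qquad E_{ab}=\nu_b\big(\tau'(z_a-z_b)-\tau'(z_b)\big).
\]
Then $|D_{aa}|\ge\gamma-2\eta\ge\gamma/2$ and $|E_{ab}|\le2\nu_b$. The inverse $X=T'(z)^{-1}$ satisfies $X=D^{-1}+XED^{-1}$. Therefore $|X_{ab}|\le(2/\gamma)\one_{a=b}+(6/\gamma)(2\nu_b)(2/\gamma)$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}

(i) Near zero, $T(z)_a-z_a/2$ is a power series in $z_a$ and the $M_l(z)$ with universal real coefficients. Each term is divisible by $z_a$ and has degree at least three in $z$. Since $\Phi(0)=0$, the identity
\begin{equation}\label{eq:rec}
\Phi(w)=2w-2\big[T(\Phi(w))-\Phi(w)/2\big]
\end{equation}
determines $\Phi^{[i]}$ from the parts of lower degree. Averaging a polynomial in $w_b,M_1,M_2,\dots$ over $b\sim\nu$ replaces each $w_b^j$ by $M_j$. By induction, $\Phi_a^{[i]}$ has the stated form, and so does $P_a^{(k)}$.

(ii) Put $\xi=\omega/8$ and define $c_1>0$ by $e^{c_1}=(1-e^{-1-1/\xi})/(1-e^{-1/\xi})$. We have $\psi(0)=0$ and $\psi(1)=1$. For $|\zeta|\le e^{c_1}$, the number inside the logarithm in \eqref{eq:P} has positive real part and modulus in $[e^{-1-1/\xi},2]$. Hence
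\[
-\xi\le\mathrm{Re}\,\psi(\zeta)\le1+\xi,\qquad|\mathrm{Im}\,\psi(\zeta)|\le\pi\xi/2 .
\]
So $\psi(\zeta)$ is within $2\xi=\omega/4$ of some $t\in[0,1]$, and $|\psi(\zeta)|\le2$. As $\|v\|_\infty\le1$, any $w$ with $\|w-v\|_\infty\le\omega/4$ satisfies $\|\psi(\zeta)w-tv\|_\infty\le3\omega/4$. By Lemma~\ref{lem:star}, $tv\in T(K)$. Thus $\psi(\zeta)w\in\Omega$, and $\zeta\mapsto\Phi(\psi(\zeta)w)$ is holomorphic near the closed disc $|\zeta|\le e^{c_1}$. By \eqref{eq:P},
\[
P^{(k)}(w)=\sum_{j=0}^k[\zeta^j]\,\Phi(\psi(\zeta)w).
\]
Cauchy's estimate bounds the $j$th coefficient by $(R+1)e^{-c_1j}$. For $w=v$, the full series at $\zeta=1$ equals $\Phi(v)=r$. Summing the tail proves (ii).

(iii) Differentiating gives $\partial_bP_a^{(k)}(w)=\sum_{j\le k}[\zeta^j]\,\psi(\zeta)(\partial_b\Phi_a)(\psi(\zeta)w)$. By Cauchy's estimate and Lemma~\ref{lem:inv}, the $j$th term has modulus at most $48\gamma^{-2}(\one_{a=b}+\nu_b)e^{-c_1j}$. Sum over $j$. \qed

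\subsection{Proof of Proposition~\ref{prop:unif}}

Chebyshev's inequality gives $\Pr(N>n)\le2/n$. This event contributes at most $BR\sqrt{2/n}\le CB\cE(d)$, since $V\ge1$. It therefore suffices to analyze the estimator that always uses $N$ examples from an infinite sample. For that estimator, the \emph{blocks} $\{Z_i:i\in I_x\}$ are independent Poisson processes. Let $\E_x$ denote averaging over block $x$ alone.

\emph{Step 1: orthogonal expansion.} For $x=(s,a)$, let $v_x=\sum_b\nu_s(b)\tau(r^*(s,a)-r^*(s,b))$. Then
\begin{equation}\label{eq:var}
\E\sum_{i\in I_x}Z_i=v_x,\qquad
\sigma_x^2:=\E\sum_{i\in I_x}Z_i^2=\frac2n\sum_{b\ne a}\frac{\nu_s(b)^2}{\mu(s,a,b)}\le\frac{4\kappa}{nq(x)} .
\end{equation}
Put $Y_{x,j}=\cU_s[(w_a-v_x)^j]$. Its generating function is
\[
\sum_jY_{x,j}\frac{z^j}{j!}=e^{-zv_x}\prod_{i\in I_x}(1+zZ_i).
\]
A Poisson process satisfies $\E\prod_i(1+f(Z_i))=\exp(\E\sum_if(Z_i))$. The product of the generating functions at $z$ and $z'$ thus has mean $\exp(zz'\sigma_x^2)$. The $Z_i$ are bounded, so we may compare coefficients:
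\[
\E[Y_{x,j}Y_{x,j'}]=\one_{j=j'}\,j!\,\sigma_x^{2j}.
\]
Since $Y_{x,0}=1$, this includes $\E Y_{x,j}=0$ for $j\ge1$.

Fix $x=(s,a)$ and $k=k(x)$, and abbreviate the index $(s,b)$ to $b$. Expand $P_a^{(k)}(w)=\sum_\alpha p_\alpha(w-v)^\alpha$. Then $\hat r(x)=\sum_\alpha p_\alpha\prod_bY_{b,\alpha_b}$ is a sum of orthogonal terms with mean $p_0=P_a^{(k)}(v)$. Proposition~\ref{prop:poly}(ii) gives
\begin{equation}\label{eq:bias}
\sup_{g\in\cG}|\langle g,\E\hat r-r^*\rangle|\le CB\,\E_q\big[e^{-c_1k(x)}\big].
\end{equation}

\emph{Step 2: the influence of one block.} By Proposition~\ref{prop:poly}(i), $P_a^{(k)}$ involves only coordinates in $H_s\cup\{a\}$. Each of these has $\sigma^2\le4\kappa/(n\bar q(x))$. Also, $\alpha!\le\alpha_bk^{|\alpha|-1}$ when $\alpha_b\ge1$ and $|\alpha|\le k$. Hence
\begin{align*}
\E\big(\hat r(x)-\E_b\hat r(x)\big)^2
&=\sum_{\alpha:\alpha_b\ge1}p_\alpha^2\,\alpha!\prod_{b'}\sigma_{b'}^{2\alpha_{b'}}
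\le\sigma_b^2\sum_{\alpha:\alpha_b\ge1}\alpha_bp_\alpha^2\Big(\frac{4\kappa k}{n\bar q(x)}\Big)^{|\alpha|-1}\\
&\le\sigma_b^2\,V(x)\sum_{\alpha:\alpha_b\ge1}\alpha_b^2p_\alpha^2(\omega/4)^{2(|\alpha|-1)}
\le C\sigma_b^2\,V(x)\big(\one_{a=b}+\nu_s(b)\big)^2 .
\end{align*}
For the last step, Parseval's identity shows that the sum is the mean of $|\partial_bP_a^{(k)}|^2$ over the torus of radius $\omega/4$ about $v$. Proposition~\ref{prop:poly}(iii) bounds that mean.

Block $x'=(s,b)$ affects only prompt $s$. Moreover, $q(s,a)\nu_s(b)\le2q(x')\pi_0(a|s)$. Minkowski's inequality therefore gives
\[
\Big(\E\|\hat r-\E_{x'}\hat r\|_{L^1(q)}^2\Big)^{1/2}\le C\sigma_{x'}\,q(x')\Big(\sqrt{V(x')}+\sum_a\pi_0(a|s)\sqrt{V(s,a)}\Big).
\]
Square this, sum over $x'$, and use \eqref{eq:var} and Jensen's inequality:
\begin{equation}\label{eq:W}
W^2:=\sum_{x'}\E\|\hat r-\E_{x'}\hat r\|_{L^1(q)}^2\le\frac{C\kappa\,\E_q[V]}n .
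\end{equation}

\emph{Step 3: finitely many functions.} Take $p\ge2$ and at most $2^p$ functions $g_j$ with $\|g_j\|_\infty\le h$. Let $X$ be the vector $(\langle g_j,\hat r\rangle)_j$. We use the smoothness inequality
\[
\|u+u'\|_p^2\le\|u\|_p^2+(\nabla\|u\|_p^2)^\top u'+(p-1)\|u'\|_p^2,
\]
valid for all real vectors $u,u'$ \citep[see][]{duembgen}. Reveal the blocks one at a time and apply it to the Doob martingale of $X$. The linear terms have mean zero. By independence, the increment for block $x'$ is a conditional expectation of $X-\E_{x'}X$. Jensen's inequality and $\|\cdot\|_\infty\le\|\cdot\|_p\le2\|\cdot\|_\infty$ give
\[
\E\|X-\E X\|_\infty^2\le(p-1)\sum_{x'}\E\|X-\E_{x'}X\|_p^2\le4ph^2W^2 .
\]

\emph{Step 4: chaining.} For $g\in\cG$, let $g^{(i)}$ be a center within $B2^{-i}$ of $g$ in the $i$th cover, and let $g^{(0)}=0$. There are at most $2^{2id}$ differences $g^{(i)}-g^{(i-1)}$, each bounded by $3B2^{-i}$. Step 3 and Minkowski's inequality yield
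\[
\Big(\E\sup_{g\in\cG}\langle g,\hat r-\E\hat r\rangle^2\Big)^{1/2}\le\sum_{i\ge1}6B2^{-i}\sqrt{2id}\;W\le CB\sqrt d\,W .
\]
Together with \eqref{eq:bias} and \eqref{eq:W}, this proves the accuracy bound.

\emph{Computation.} Let $k$ be the largest degree, and assume $k\ge1$. Give $M_l$ and a formal variable $t_l$ weight $l$. An integer $j$ has $e^{O(\sqrt j)}$ partitions, so arithmetic on polynomials truncated above weight $k$ costs $e^{O(\sqrt k)}$. Iterating \eqref{eq:rec} $k$ times computes the coefficients in Proposition~\ref{prop:poly}(i) at that cost. With $f_b=\exp(\nu_s(b)\sum_lt_lw_b^l)$, the required values of $\cU_s$ are, up to factorials, the coefficients of
\[
\cU_s\Big[w_a^j\exp\Big(\sum_lt_lM_l\Big)\Big]=\cU_s[w_a^jf_a]\prod_{b\ne a}\cU_s[f_b].
\]
Empty blocks contribute the factor $1$. Prefix and suffix products over the nonempty blocks give all the products with $O(n)$ truncated multiplications. Finally, $U_{x,j}/j!$ is an elementary symmetric polynomial, so all the $U_{x,j}$ cost $O(nk)$ operations. \qed

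\subsection{Proof of Theorem~\ref{thm:main}}

Let $\pi^*$ maximize $J(\cdot;r^*)$ over $\Pi$. Since $J(\hat\pi;\hat r)\ge J(\pi^*;\hat r)$ and the KL term does not involve the reward,
\begin{equation}\label{eq:basic}
\Gap(\hat\pi)\le\langle g_{\hat\pi}-g_{\pi^*},\,\hat r-r^*\rangle .
\end{equation}
Proposition~\ref{prop:unif} gives (i).

For (ii), let $S(t)$ be the supremum of $|\langle g_{\pi_\theta}-g_{\pi^*},\hat r-r^*\rangle|$ over $\theta\in\Theta$ with $\|\theta-\theta^*\|_2\le t$. These parameters have a $t2^{-i}$-net of at most $(1+2^{i+1})^d\le2^{3id}$ points. The corresponding function class thus has size $(Gt,3d)$, and $\E S(t)^2\le(CGt\,\cE(d))^2$.

If $t/2<\|\hat\theta-\theta^*\|_2\le t$, then \eqref{eq:basic} forces $S(t)\ge\lambda t^2/4$. By Markov's inequality this has probability at most $(t_0/t)^2$, where $t_0=4CG\cE(d)/\lambda$. Summing over $t=2^it_0$ gives
\[
\E\|\hat\theta-\theta^*\|_2\le t_0+\sum_{i\ge1}2^it_0\,4^{-i}=2t_0 .
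\]
\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} We first show that
\begin{equation}\label{eq:light}
q\{\bar q<\eta\}\le2\,q\{q<\eta\}\le2m\eta\qquad(\eta>0).
\end{equation}
At a prompt with $\min_{b\in H_s}q(s,b)\ge\eta$, the two sets coincide. At any other prompt, the last member of $H_s$ and all later responses have $q<\eta$. By minimality of $H_s$, they carry more than half of that prompt's mass. This proves \eqref{eq:light}.

Let $\bar L=\lfloor\log(1/\epsilon)\rfloor$. The \emph{level} of $x$ is the largest $L\in\{1,\dots,\bar L\}$ with $\bar q(x)\ge\epsilon e^L/m$, or $0$ if there is none. Level $L$ has mass at most $2\epsilon e^{L+1}$. For $L<\bar L$ this is \eqref{eq:light}, and for $L=\bar L$ the bound exceeds one. Give level $L$ the degree $hL$, where $h=\lceil2/c_1\rceil$. Then
\[
\E_q[e^{-c_1k}]\le\sum_{L\ge0}2\epsilon e^{L+1}e^{-2L}\le C\epsilon .
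\]
For $L\ge1$, put $X_L=C_1hLm/(n\epsilon e^L)$, so that $V\le1+X_L^{hL-1}$ on level $L$. Suppose $n\ge e^3C_1h\,\Gamma_{1/h}(\epsilon)$. Then $d/n\le\epsilon^2$ and $(d/m)X_L^{hL}\le e^{-3hL}\le e^{-3L}$. Since $1/n\le X_L\epsilon e^L/m$,
\[
\frac dn\,\E_q[V]\le\frac dn+\sum_{L=1}^{\bar L}2\epsilon^2e^{2L+1}\frac dmX_L^{hL}\le C\epsilon^2 .
\]
Theorem~\ref{thm:main} gives $\E\,\Gap\le C'\epsilon$ for some $C'\ge1$ depending only on $R$.

Now replace $\epsilon$ by $\epsilon/C'$. Write $\Lambda=\log(1/\epsilon)\ge1$. The additional values of $L$ in the maximum satisfy $Le^{-L}\le\Lambda e^{-\Lambda}$ and $L\le(1+\log C')\Lambda$. Hence $\Gamma_t(\epsilon/C')\le C'^2\,\Gamma_{t/(1+\log C')}(\epsilon)$, which proves the upper bound.

\emph{Hard instances.} Let $\cA=\{\pm1\}$ with $\pi_0$ uniform. Take $d$ groups of $M$ prompts, each prompt having probability $p/(dM)$. If $p<1$, add one prompt of probability $1-p$, at which the reward is zero and all policies are uniform. For $\theta\in\{\pm1\}^d$, set $\pi_\theta(a|s)=(1+a\theta_j/2)/2$ on group $j$. This class has size $(2,d)$, and all its members have the same KL penalty. Let $D_s=r^*(s,1)-r^*(s,-1)$, and let $\bar D_j$ be its average over group $j$. For every $\beta$,
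\begin{equation}\label{eq:gap}
\Gap(\pi_\theta)=\frac p{4d}\sum_{j=1}^d\big(|\bar D_j|-\theta_j\bar D_j\big).
\end{equation}
Below, $\chi_1,\dots,\chi_d$ are independent uniform signs. We bound the risk averaged over a random reward, which is at most the worst-case risk.

\emph{The term $d/\epsilon^2$.} Take $M=p=1$ and $\bar D_j=\chi_ju$, with $u=16\epsilon\le R$. Flipping one sign changes the law of the data by KL divergence at most $(n/d)\,u\tau(u)\le nu^2/(2d)$. If $n\le d/u^2$, Pinsker's inequality gives $\E[\hat\theta_j\chi_j]\le1/2$. By \eqref{eq:gap}, the risk is then at least $2\epsilon$. Thus $n^*>d/(256\epsilon^2)$.

\emph{A prior with vanishing odd moments.} Let $k$ be odd, and let $\mathsf L_k$ be the Legendre polynomial of degree $k$, so $|\mathsf L_k|\le1$ on $[-1,1]$. Draw independent $t_s$ from the density $(1+\mathsf L_k)/2$ on that interval. By orthogonality, their odd moments of order below $k$ vanish. Put
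\[
u_0=\tau(R),\qquad f(t)=2\,\mathrm{artanh}(u_0t),\qquad D_s=\chi_jf(t_s)\ \text{ on group }j .
\]
Then $|D_s|\le R$, and $+1$ beats $-1$ with probability $(1+\chi_ju_0t_s)/2$. Since $k$ is odd, $f^{(k)}\ge2u_0^k(k-1)!$ on $[-1,1]$. Use the oddness of $f$, Rodrigues' formula, and $1-t^2\ge1-|t|$:
\begin{equation}\label{eq:Delta}
\Delta:=\E f(t_s)=\frac1{2^{k+1}k!}\int_{-1}^1f^{(k)}(t)(1-t^2)^k\,dt\ge\frac{2(u_0/2)^k}{k(k+1)}\ge\Big(\frac{u_0}4\Big)^k .
\end{equation}

Condition on all the triples $(s_i,a_i,a_i')$. At a prompt of group $j$ seen fewer than $k$ times, the likelihood of the labels is a polynomial of degree below $k$ in $\chi_jt_s$. Its average over $t_s$ does not depend on $\chi_j$. So $\chi_j$ remains uniform given the data unless some prompt in its group occurs at least $k$ times. Consequently, for any estimator,
\[
\E[\hat\theta_j\chi_j]\le M\binom nk\Big(\frac p{dM}\Big)^k\le M\Big(\frac{enp}{kdM}\Big)^k .
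\]
Suppose that
\begin{equation}\label{eq:cond}
n\le\frac{kdM}{ep}(4M)^{-1/k}\qquad\text{and}\qquad M\ge\frac{16R^2}{\Delta^2}.
\end{equation}
Then $\E[\hat\theta_j\chi_j]\le1/4$ and $\E|\bar D_j-\chi_j\Delta|\le R/\sqrt M\le\Delta/4$. Hence $\E[\hat\theta_j\bar D_j]\le\Delta/2$, whereas $\E|\bar D_j|\ge\Delta$. By \eqref{eq:gap}, the risk is at least $p\Delta/8$.

\emph{Choice of parameters.} Set $c_2=1/(2\log(4/u_0))$ and $L_0=\max\{5,4/c_2\}$. Take $M=\lfloor(m-2)/(2d)\rfloor$, so that there are at most $m$ pairs and $m/(8d)\le M\le m/(2d)$. Fix $L\in[1,\log(1/\epsilon)]$. It remains to show that $n^*\ge cn_L$, where
\[
n_L=\frac m\epsilon\,Le^{-L}\Big(\frac dm\Big)^{L_0/L}.
\]
If $L<L_0$, then $n_L\le d/\epsilon$. If $M<16R^2e^L$, then $n_L\le128R^2dL/\epsilon\le128R^2d/\epsilon^2$. In both cases the bound $n^*\ge cd/\epsilon^2$ suffices.

Otherwise, take $p=\epsilon e^L\le1$ and an odd $k\in[c_2L/2,c_2L]$. Such a $k$ exists because the interval has length at least two. By \eqref{eq:Delta}, $\Delta\ge e^{-L/2}$. The second condition in \eqref{eq:cond} therefore holds, and $p\Delta/8\ge\epsilon e^{L/2}/8>\epsilon$. So the first condition must fail at $n^*$:
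\[
n^*>\frac{kdM}{ep}(4M)^{-1/k}\ge c\,\frac m\epsilon\,Le^{-L}\Big(\frac dm\Big)^{1/k}\ge c\,n_L ,
\]
where we used $1/k\le L_0/L$. This proves (i).

\emph{Part (ii).} Use the same prior with $d=p=1$, $L=\log(1/\epsilon)\ge L_0$, $k$ as above, and $M\ge16R^2/\epsilon$. For the softmax class, $\theta^*=\bar D_1/(2\beta)$. Thus, taking $\mathrm{sign}(0)=1$,
\[
\beta|\hat\theta-\theta^*|\ge\tfrac14\big(|\bar D_1|-\mathrm{sign}(\hat\theta)\,\bar D_1\big).
\]
The right side is \eqref{eq:gap} for the estimator $\mathrm{sign}(\hat\theta)$. Its mean exceeds $\epsilon$ unless $n>(kM/e)(4M)^{-1/k}\ge M^{1-L_0/L}/(4e)$. \qed

\end{document}
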